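# Flexibility can hurt every greedy matching policy by a square-root factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of the Braess paradox in the general dynamic matching model. Items of $n$ classes arrive one by one, with i.i.d. classes satisfying the stability condition, and are matched along the edges of a compatibility graph. An online policy is greedy if it never leaves two compatible items waiting. We first give a family of models where First Come First Served (FCFS) holds $O(\sqrt n)$ items on average and where, after one edge is added, every greedy policy holds $\Omega(n)$ items. Then, we consider arbitrary stable models, and we denote by $\mathrm{OPT}$ the optimal mean number of items over all policies, even those that know the future. We prove that FCFS holds $O(\mathrm{OPT}^2)$ items and that a suitable greedy policy, which depends on the graph and the arrival distribution, holds $O(n\log n+\mathrm{OPT}\log^6 n)$ items. The quadratic bound is tight. It follows that the worst-case Braess ratio of the best greedy policy, and its worst-case ratio to the optimum, both lie between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$.

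## 1 Introduction

A new road can increase the travel time of every driver in a traffic network. The size of this effect, known as the Braess paradox, is well understood. With one origin, one destination and $n$ nodes, new roads multiply the equilibrium delay by at most $\lfloor n/2\rfloor$ [17], and a single new road at most doubles it [12].

Cadas, Doncel, Fourneau and Bušić [6] found an analog in dynamic matching. In their model, items of several classes arrive one by one and leave in pairs, and a graph specifies the classes that can be paired. They showed that, under FCFS, adding an edge can increase the mean number of waiting items. In their four-node example, the ratio of the two means tends to $6/5$ as their parameter $\delta$ tends to zero. They later showed that, on some graphs, the paradox occurs for the whole family of greedy policies [4]. These are the policies that match an incoming item whenever they can.

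A controller who may refuse matches never suffers from a new edge, since the edge can be ignored. This option disappears when two compatible participants cannot be made to wait. We therefore ask how much flexibility can hurt when the controller must be greedy but is otherwise free. The controller may know the arrival distribution, use the whole history, and redesign the policy after the edge is added. The question is closely tied to the *price of greediness*, that is, the ratio between the performance of the best greedy policy and that of the best policy.

Let us describe the example that determines the answer. Consider the graph of Fig. 1, with $\delta=1/\sqrt k$.

```
 b1 ──┐                        ┌── z1
 │    ├── a_i ── s_i ── g ─────┤   :     (i = 1, ..., k)
 b2 ──┘                        └── z2
```

| Class | $b_1,b_2$ (each) | $a_i$ | $s_i$ | $g$ | $z_1,z_2$ (each) |
|---|---|---|---|---|---|
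| Weight | $(1+3\delta)/2$ | $(1+4\delta)/k$ | $4\delta/k$ | $21\delta$ | $10\delta$ |

*Figure 1: The graph $\mathcal G_k$. The added edge is dotted. Arrival probabilities are proportional to the weights.*

The $a$-items arrive slightly faster than the $b$-items. Hence, at least a quarter of the $s$-items must be matched with $a$-items.

- **Before the edge is added.** The $z$-items absorb most of the $g$-items. An item of class $s_i$ can thus wait for the next arrival of class $a_i$. This is cheap, because $s$-items are rare: of order $\sqrt k$ of them are waiting.
- **After the edge is added.** The $z$-items are matched with each other, and the $g$-items remove the waiting $s$-items. Almost every match between $a_i$ and $s_i$ now requires $a_i$ to be present first. A constant fraction of the $k$ classes $a_i$ must therefore be present on average.

The main contributions of this article are the following:

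- We prove that, in this example, FCFS holds $O(\sqrt k)$ items before the edge is added, whereas every greedy online policy holds $\Omega(k)$ items afterwards (Theorem 1).
- For every stable model, we prove that FCFS holds at most $1056\,\mathrm{OPT}(1+\mathrm{OPT})$ items (Theorem 2). Thus, up to an absolute constant, adding edges can at most square the mean number of items. The example shows that this is tight.
- For every stable model, we construct a greedy policy that holds $O(n\log n+\mathrm{OPT}\log^6n)$ items (Theorem 3). It depends on the arrival distribution, and we do not claim that it can be computed efficiently.
- We conclude that the worst-case Braess ratio of the best greedy policy and the worst-case price of greediness are $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ (Theorem 4). A factor $\sqrt{\log n}$ remains between the two bounds.

Section 2 discusses related work and Section 3 describes the model. The example is analyzed in Section 4. Arbitrary graphs are treated in Section 5 for FCFS and in Section 6 for the best greedy policy. We conclude in Section 7. The longer computations are in the appendices.

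## 2 Related Work

The general matching model and its stability condition are due to Mairesse and Moyal [13]. The product form under FCFS was proved in [14], and performance formulas were derived from it in [6, 7]. Conditions for the existence of the paradox are given in [4, 6], and a similar effect appears in bipartite FCFS queues [9]. To the best of our knowledge, no earlier result gives an unbounded ratio that holds for all greedy policies.

Several works compare greedy and non-greedy matching. Random markets with abandonment are studied in [1, 2]. In [10], the authors show that policies that are greedy on a suitable subgraph have bounded regret for matching rewards. In [8], the authors show that greedy policies cannot reach the vertices of the polytope of matching rates. Policies that may refuse matches and have bounded holding-cost regret are constructed in [5, 15], for a fixed graph in heavy traffic with one bottleneck. Our upper bounds are instead multiplicative, and they hold uniformly over graphs and stable arrival distributions.

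Our proofs use some known ideas. The cut quantity of Lemma 4 is that of Trevisan's bipartiteness ratio [18], and our bound on it is a workload argument in the spirit of [5, 8]. The insertion identity in Proposition 2 is a case of the Georgii–Nguyen–Zessin formula for point processes. Theorem 3 uses the hierarchical decomposition of Räcke [16]. Bansal and Feldheim [3] used such decompositions to balance random loads in graphical balls-into-bins allocation.

## 3 Model Description

Let $\mathcal G$ be a simple, connected, non-bipartite graph on a set $\mathcal V$ of $n$ classes, and let $\alpha$ be a positive probability distribution on $\mathcal V$. We denote by $\mathcal E(S)$ the set of neighbors of $S\subseteq\mathcal V$. For a vector $x$ and a matrix $\mu$, we write $x(S)=\sum_{v\in S}x_v$ and $\mu(S,T)=\sum_{u\in S,v\in T}\mu_{uv}$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

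We always assume that the model is *stable* [13], that is,
$$\Delta(\mathcal I):=\alpha(\mathcal E(\mathcal I))-\alpha(\mathcal I)>0\quad\text{for every non-empty independent set }\mathcal I .$$
Adding edges preserves this condition.

The system starts empty. In each slot one item arrives, and its class is drawn independently from $\alpha$. A *policy* then removes any number of disjoint compatible pairs of items. It may be randomized and may depend on future arrivals. It is *online* if it does not depend on them. It is *greedy* if it is online and matches the incoming item whenever a compatible item is present. Under a greedy policy, the classes present form an independent set and every match involves the incoming item. FCFS is the greedy policy that chooses the oldest compatible item.

Let $X_v(t)$ be the number of items of class $v$ at the end of slot $t$, and let $Q(t)=\sum_vX_v(t)$. The *cost* of a policy is
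$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[Q(t)].$$
For fixed $\alpha$, we denote by $\mathrm{OPT}(\mathcal G)$ the infimum of the cost over all policies, by $\mathrm{GR}(\mathcal G)$ the infimum over greedy policies, and by $\mathrm{FCFS}(\mathcal G)$ the cost of FCFS. Since $Q(t)$ is odd when $t$ is odd,
$$\tfrac12\le \mathrm{OPT}\le\mathrm{GR}\le\mathrm{FCFS}.$$
If $\overline{\mathcal G}$ is obtained by adding edges to $\mathcal G$, then $\mathrm{OPT}(\overline{\mathcal G})\le\mathrm{OPT}(\mathcal G)$. We study
$$\mathrm{Br}(n)=\sup\frac{\mathrm{GR}(\mathcal G+e)}{\mathrm{GR}(\mathcal G)}\qquad\text{and}\qquad \mathrm{PoG}(n)=\sup\frac{\mathrm{GR}(\mathcal G)}{\mathrm{OPT}(\mathcal G)},$$
where the suprema are over stable models with at most $n$ classes and, for the first one, over missing edges $e$.

Consider a policy of finite cost $J$, and let $M_{uv}(T)$ be the number of matches between classes $u$ and $v$ up to slot $T$. Along some sequence of horizons $T\to\infty$, all the limits
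$$\mu_{uv}=\lim \frac{\mathbb E[M_{uv}(T)]}{T},\qquad c_v=\lim\frac1T\sum_{t=1}^T\mathbb E[X_v(t)]$$
exist. We call $(\mu,c)$ a *profile* of the policy. Clearly $c(\mathcal V)\le J$.

Since $Q$ increases by at most one per slot, $Q(T)^2\le2\sum_{t\le T}Q(t)$, so that $\mathbb E[Q(T)]=o(T)$. Hence $\mu$ is a *rate matrix*: it is symmetric, non-negative, supported on the edges, and has row sums $\alpha$. Every rate matrix satisfies
$$\Delta(\mathcal I)=\mu(\mathcal E(\mathcal I),\mathcal V\setminus\mathcal I)\quad\text{for every independent set }\mathcal I.\tag{1}$$

Under FCFS, the state is the word $w=w_1\cdots w_q$ of the classes of the waiting items, from oldest to youngest. No two of its letters are adjacent.

**Proposition 1** ([14, Theorem 1]). *In a stable model, the FCFS chain is positive recurrent with stationary distribution*
$$\pi(w)=\pi_0\prod_{i=1}^q\frac{\alpha_{w_i}}{\alpha(\mathcal E(\{w_1,\dots,w_i\}))}.$$

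The stationary mean $\mathbb E[Q]$ is finite [6]. It equals $\mathrm{FCFS}(\mathcal G)$, because the law of the chain started empty is at most $\pi/\pi_0$ at all times.

We use Proposition 1 in the following form. A *configuration* is a word $w$ as above, together with *ages* $t_1>\dots>t_q>0$. Let $y_u$ be the largest age of an item whose class is adjacent to $u$, with $y_u=0$ if there is none. Let $Y=\sum_u\alpha_uy_u$.

**Lemma 1.** *The function $\pi_0e^{-Y}\prod_i\alpha_{w_i}$ is a probability density on configurations. Under this density, the word has law $\pi$ and $\mathbb E[Y]=\mathbb E[Q]$. The same holds if $\alpha$ is replaced by a positive multiple of itself.*

*Proof.* With $t_{q+1}=0$, we have $Y=\sum_{i=1}^q\alpha(\mathcal E(\{w_1,\dots,w_i\}))(t_i-t_{i+1})$. Integrating over the gaps $t_i-t_{i+1}$ gives $\pi(w)$. Given $w$, the $q$ terms of this sum are exponential with mean one. Finally, $\pi$ does not change when $\alpha$ is scaled. ∎

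## 4 A Graph with $2k+5$ Nodes

The graph $\mathcal G_k$ of Fig. 1 has the edges $b_1b_2$, $b_ja_i$, $a_is_i$, $s_ig$ and $gz_j$, for $1\le i\le k$ and $j\in\{1,2\}$. We give these five kinds of edges the respective values
$$\delta,\qquad \frac{1+\delta}{2k},\qquad\frac{3\delta}k,\qquad\frac\delta k,\qquad10\delta,$$
where $\delta=1/\sqrt k$. The values at each node add up to its weight, so after normalization they form a rate matrix that is positive on every edge. The graph is connected and contains a triangle. By (1), the model is stable, since $\Delta(\mathcal I)=0$ would make $\mathcal I\cup\mathcal E(\mathcal I)$ a bipartite component.

We first bound the mean number of items before the edge is added.

**Lemma 2.** $\mathrm{FCFS}(\mathcal G_k)\le303\sqrt k$.

*Proof.* See Appendix A. ∎

We now consider $\overline{\mathcal G}_k=\mathcal G_k+z_1z_2$.

**Lemma 3.** *Every greedy policy on $\overline{\mathcal G}_k$ has cost at least $k/4-19\sqrt k$.*

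*Proof.* We may assume that the cost is finite. Let $(\mu,c)$ be a profile and let $\Lambda$ be the total weight. Let $S$ and $Z$ be the numbers of waiting $s$-items and $z$-items, and set
$$F=S+Z-\tfrac12\mathbf 1_{\{Z>0\}}\ \ge S.$$
An arrival of an $a$-item or a $b$-item does not increase $F$. The other arrivals have total weight $45\delta$ and change $F$ by at most one.

Suppose that $F>0$. Then no $g$-item is waiting, and an incoming $g$-item must remove an $s$-item or a $z$-item. Moreover, at most one of the classes $z_1,z_2$ is present. Whatever the policy decides, the changes of $F$, multiplied by the arrival weights, are at most the following.

| | $s$-arrivals | $g$-arrivals | $z$-arrivals | Total |
|---|---|---|---|---|
| $Z=0$ | $4\delta$ | $-21\delta$ | $10\delta$ | $-7\delta$ |
| $Z=1$ | $4\delta$ | $-21\delta/2$ | $10\delta-5\delta$ | $-3\delta/2$ |
| $Z\ge2$ | $4\delta$ | $-21\delta$ | $10\delta-10\delta$ | $-17\delta$ |

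Therefore, in every state, including those with $F=0$,
$$\Lambda\,\mathbb E[F(t+1)^2-F(t)^2\mid\text{past}]\le-3\delta F(t)+45\delta .$$
Summing over $t$ gives $\sum_ic_{s_i}\le15$.

The only neighbors of the $a$-classes are the $b$-classes and the $s$-classes. Thus
$$\Lambda\sum_i\mu_{a_is_i}\ge(1+4\delta)-(1+3\delta)=\delta.$$
A match between $a_i$ and $s_i$ requires one of them to arrive while the other is present. The arrival is independent of the past, so
$$\Lambda\mu_{a_is_i}\le\frac{1+4\delta}{k}\,c_{s_i}+\frac{4\delta}k\,c_{a_i}.$$
It follows that $4\delta\sum_ic_{a_i}\ge\delta k-15(1+4\delta)$. Hence $J\ge k/4-\frac{15}4\sqrt k-15\ge k/4-19\sqrt k$. ∎

We now compare the two lemmas.

**Theorem 1.** *As $k\to\infty$, every greedy policy on $\overline{\mathcal G}_k$ costs $\Omega(\sqrt k)$ times as much as FCFS on $\mathcal G_k$. In particular, $\mathrm{Br}(n)=\Omega(\sqrt n)$.*

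*Proof.* The first statement follows from Lemmas 2 and 3. For the second, take $k=\lfloor(n-5)/2\rfloor$ and use $\mathrm{GR}(\mathcal G_k)\le\mathrm{FCFS}(\mathcal G_k)$. ∎

On $\overline{\mathcal G}_k$, one can ignore the new edge and run FCFS on the others. Hence every greedy policy on $\overline{\mathcal G}_k$ is also $\Omega(\sqrt k)$ times worse than a simple online policy on the same graph.

## 5 Arbitrary Graphs: the FCFS Policy

In the previous section, one edge squared the mean number of items. We now show that nothing worse can happen. For a rate matrix $\mu$ and disjoint sets $A,B\subseteq\mathcal V$, we define
$$\chi(\mu)=\sum_{u,v}\frac{\mu_{uv}^2}{\alpha_u\alpha_v},\qquad \partial(A,B)=\mu(A,\mathcal V\setminus B)+\mu(B,\mathcal V\setminus A).$$
The first quantity is large when the matches are concentrated on pairs of classes that seldom arrive close together. The second is the rate of the matches that can correct an imbalance between $A$ and $B$. The cost of a policy controls both.

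**Lemma 4.** *Let $(\mu,c)$ be a profile of any policy of finite cost $J$. Then:*

*(a) $\chi(\mu)\le8J$;*

*(b) $\displaystyle\partial(A,B)\ge\frac{\alpha(A\cup B)}{33\,(1+c(A\cup B))}$ for all disjoint $A,B\subseteq\mathcal V$.*

*Proof.* See Appendix B. ∎

Conversely, these two quantities control the cost of FCFS.

**Proposition 2.** *Let $\mu$ be any rate matrix, and let $\beta\in(0,1]$ satisfy $\partial(A,B)\ge\beta\,\alpha(A\cup B)$ for all disjoint $A,B$. Then*
$$\mathrm{FCFS}(\mathcal G)\le\frac{4\chi(\mu)}{\beta}.$$

*Proof.* We work with the density of Lemma 1. For a configuration, let $S=\{v:y_v=0\}$. These are the classes that can be inserted into it. Inserting an item of class $v\in S$ and age $t$ multiplies the density by $\alpha_v\exp(-\sum_{u\in\mathcal E(v)}\alpha_u(t-y_u)^+)$. A configuration with $q$ items arises from exactly $q$ insertions. Therefore
$$\mathbb E[Q]=\mathbb E\Big[\sum_{v\in S}\alpha_v\ell_v\Big],\qquad \ell_v=\int_0^\infty\exp\Big(-\sum_{u\in\mathcal E(v)}\alpha_u(t-y_u)^+\Big)dt.\tag{2}$$

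We fix a configuration and bound $\ell_v$. If the $E_u$ are independent exponential variables of mean one, then $\ell_v$ is the mean of $\min_{u\in\mathcal E(v)}(y_u+E_u/\alpha_u)$. Let $m$ be a probability vector on $\mathcal E(v)$, and let $U$ minimize $E_u/m_u$ over its support. Then $U$ has law $m$, and $E_U/m_U$ is exponential with mean one and independent of $U$. Bounding the minimum by its term of index $U$ gives
$$\ell_v\le\sum_um_uy_u+\sum_u\frac{m_u^2}{\alpha_u}.\tag{3}$$

We choose the vectors $m$ by a flow argument. We claim that there are numbers $0\le f_{vu}\le2\mu_{vu}$, for $v\in S$ and $u\in\mathcal V$, such that
$$\sum_uf_{vu}=\alpha_v\quad(v\in S),\qquad\sum_{v\in S}f_{vu}\le(1-\beta)\alpha_u\quad(u\notin S).$$
Join a source to each $v\in S$ with capacity $\alpha_v$. Join $v$ to a copy of each $u\in\mathcal V$ with capacity $2\mu_{vu}$. Join that copy to a sink with capacity $(1-\beta)\alpha_u$ if $u\notin S$, and with infinite capacity otherwise.

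The source side of a finite cut consists of a set $A\subseteq S$ and the copies of a set $B\subseteq\mathcal V\setminus S$. Since $\alpha(A)-\alpha(B)=\mu(A,\mathcal V\setminus B)-\mu(B,\mathcal V\setminus A)$, its capacity is
$$\alpha(S\setminus A)+2\mu(A,\mathcal V\setminus B)+(1-\beta)\alpha(B)=\alpha(S)+\partial(A,B)-\beta\alpha(B)\ge\alpha(S).$$
The claim follows from the max-flow min-cut theorem.

We apply (3) with $m_u=f_{vu}/\alpha_v$. As $y_u=0$ on $S$, we obtain
$$\sum_{v\in S}\alpha_v\ell_v\le(1-\beta)Y+4\chi(\mu).$$
By (2) and Lemma 1, $\mathbb E[Q]\le(1-\beta)\mathbb E[Q]+4\chi(\mu)$. Since $\mathbb E[Q]$ is finite, the result follows. ∎

**Theorem 2.** *In every stable model,*
$$\mathrm{FCFS}\le1056\,\mathrm{OPT}\,(1+\mathrm{OPT}).$$
*Consequently, if $\overline{\mathcal G}$ is obtained by adding any number of edges to $\mathcal G$, then $\mathrm{FCFS}(\overline{\mathcal G})\le3168\,\mathrm{OPT}(\mathcal G)^2\le3168\,\mathrm{FCFS}(\mathcal G)^2$.*

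*Proof.* Take a profile of a policy of finite cost $J$. By Lemma 4, Proposition 2 applies with $\chi(\mu)\le8J$ and $1/\beta=33(1+J)$. We then let $J$ decrease to $\mathrm{OPT}$. The second statement uses $\frac12\le\mathrm{OPT}(\overline{\mathcal G})\le\mathrm{OPT}(\mathcal G)$. ∎

By Lemmas 2 and 3, both statements are tight up to the constant. They remain tight if FCFS on the left-hand side is replaced by the best greedy policy.

## 6 Arbitrary Graphs: the Best Greedy Policy

Theorem 2 bounds the price of greediness by $O(\mathrm{OPT})$. We now construct a greedy policy with a better guarantee when $\mathrm{OPT}$ is large.

The idea is to split the fluctuations of the queues into one-dimensional components and to control each of them separately. A *mode* $j$ consists of:

- a function $\varphi_j:\mathcal V\to[0,1]$;
- a direction $d_j\in\mathbb R^{\mathcal V}$ with $\|d_j\|_1\le2$;
- two speeds $\eta_j\in(0,1]$ and $\varepsilon_j>0$.

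We write $\sigma_j^2=\sum_v\alpha_v\varphi_j(v)^2$. We denote by $|d_j|$ the vector of absolute values of $d_j$, and by $e_v$ the unit vector at $v$.

**Lemma 5.** *If some policy has finite cost $J$, there is a finite family of modes with the following properties.*

*(i) $\sum_j\varphi_j(v)\,d_j=e_v$ for every class $v$.*

*(ii) The function $L(S)=\sum_j\big(\eta_j|d_j(S)|+\varepsilon_j|d_j|(S)\big)$ satisfies $L(\{v\})\le\alpha_v$ for every class $v$, and $L(\mathcal I)\le\Delta(\mathcal I)$ for every independent set $\mathcal I$.*

*(iii) $\sum_j(1+\sigma_j^2/\eta_j)\log(2+\eta_j/\varepsilon_j)=O(n\log n+J\log^6n)$.*

*Proof.* See Appendix C. ∎

The next lemma describes a single mode.

**Lemma 6.** *Let $\eta\in(0,1]$ and $\varepsilon>0$. Let $\zeta(t)$ be martingale differences with $|\zeta(t)|\le2$ and conditional variance at most $3\sigma^2$. Let $h(0)=m(0)=0$ and*
$$h(t+1)=h(t)-\bar h(t)+\zeta(t+1),\qquad m(t+1)=\max\{m(t)-\varepsilon,\ |h(t+1)|\},\tag{4}$$
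*where $\bar h(t)$ is the point of $[-\eta,\eta]$ closest to $h(t)$. Then, uniformly in $t$,*
$$\mathbb E[m(t)]=O\big((1+\sigma^2/\eta)\log(2+\eta/\varepsilon)\big).$$

*Proof.* See Appendix D. ∎

**Theorem 3.** *In every stable model with $n$ classes, $\mathrm{GR}=O(n\log n+\mathrm{OPT}\log^6n)$.*

*Proof.* We take the modes of Lemma 5 for a policy with $J\le2\,\mathrm{OPT}$. Our policy stores two numbers $h_j,m_j$ for each mode, initially zero. At the end of slot $t$, it computes the vector
$$r=\alpha+\sum_j\big(\bar h_j(t)\,d_j+\varepsilon_j|d_j|\big).$$
By property (ii), we have $0\le r_v\le2\alpha_v$ for every $v$, and $r(\mathcal I)\le\alpha(\mathcal E(\mathcal I))$ for every independent set $\mathcal I$.

Let $\mathcal I_t$ be the set of classes present. All its subsets are independent. By the weighted form of Hall's theorem, there are numbers $f_{uv}\ge0$, indexed by the edges $uv$ with $v\in\mathcal I_t$, such that $\sum_uf_{uv}=r_v$ and $\sum_vf_{uv}\le\alpha_u$.

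If the next item has class $u$, it is *assigned* to $v\in\mathcal I_t$ with probability $f_{uv}/\alpha_u$, and it is then matched with an item of class $v$. An item that is not assigned is matched with any compatible item, if there is one. This policy is greedy.

Let $A_v$ indicate that the incoming item has class $v$, and let $D_v$ indicate that it is assigned to $v$. We set
$$\xi_v=\mathbf 1_{\{v\in\mathcal I_t\}}(A_v-D_v-\alpha_v+r_v),\qquad\zeta_j(t+1)=\sum_v\varphi_j(v)\xi_v,$$
and we update $(h_j,m_j)$ by (4), with speeds $\eta_j,\varepsilon_j$.

Since $\mathcal I_t$ is independent, at most one of the variables $A_v,D_v$ with $v\in\mathcal I_t$ is non-zero. Hence $\zeta_j$ is the conditionally centered version of a variable in $[-1,1]$ whose second moment is at most $\sum_v\varphi_j(v)^2(\alpha_v+r_v)\le3\sigma_j^2$. Lemma 6 therefore applies to each mode.

Now consider the vector
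$$\widehat X(t)=\sum_j\big(h_j(t)\,d_j+m_j(t)\,|d_j|\big).$$
It is non-negative because $m_j\ge|h_j|$. By (4) and property (i), coordinatewise,
$$\widehat X(t+1)-\widehat X(t)\ \ge\ \sum_j\zeta_j(t+1)\,d_j-(r-\alpha)\ =\ \xi-r+\alpha .$$

We show by induction that $X_v(t)\le\widehat X_v(t)+1$. If $v\notin\mathcal I_t$, then $X_v(t+1)\le1$. If $v\in\mathcal I_t$, then
$$X_v(t+1)-X_v(t)\le A_v-D_v=\xi_v-r_v+\alpha_v\le\widehat X_v(t+1)-\widehat X_v(t).$$
It follows that $Q(t)\le n+4\sum_jm_j(t)$. Lemma 6 and property (iii) give the result. ∎

We can now state the main result of this article.

**Theorem 4.** *As $n\to\infty$,*
$$\Omega(\sqrt n)\le\mathrm{Br}(n)\le\mathrm{PoG}(n)\le O\big(\sqrt{n\log n}\big).$$
*The upper bound on $\mathrm{GR}(\overline{\mathcal G})/\mathrm{GR}(\mathcal G)$ holds for any number of added edges.*

*Proof.* The first inequality is Theorem 1. For the second one and for the last statement, we note that
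$$\mathrm{GR}(\overline{\mathcal G})\le\mathrm{PoG}(n)\,\mathrm{OPT}(\overline{\mathcal G})\le\mathrm{PoG}(n)\,\mathrm{GR}(\mathcal G).$$
It remains to bound $\mathrm{GR}/\mathrm{OPT}$. If $\mathrm{OPT}\le\sqrt{n\log n}$, Theorem 2 bounds this ratio by $1056(1+\sqrt{n\log n})$. Otherwise, Theorem 3 bounds it by $O(\sqrt{n\log n}+\log^6n)=O(\sqrt{n\log n})$. ∎

**Remark 1.** By Theorem 3, the ratios $\mathrm{GR}(\mathcal G)/\mathrm{OPT}(\mathcal G)$ and $\mathrm{GR}(\overline{\mathcal G})/\mathrm{GR}(\mathcal G)$ are $O(\log^6n)$ whenever $\mathrm{OPT}(\mathcal G)\ge n$. This eventually holds in the saturation regime of [6], where the graph is fixed and $\Delta(\mathcal I)/\alpha(\mathcal I)\to0$ for some $\mathcal I$. Indeed, (1) and Lemma 4(b), with $A=\mathcal I$ and $B=\mathcal E(\mathcal I)$, give $\mathrm{OPT}\to\infty$. Hence a paradox of polynomial size for the best greedy policy cannot be seen in that limit.

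## 7 Conclusions

We have shown that no choice of greedy policy keeps the Braess paradox bounded in matching models. One edge can multiply the mean number of items by $\Omega(\sqrt n)$, even if the policy is optimized again afterwards. Conversely, some greedy policy is always within a factor $O(\sqrt{n\log n})$ of the optimum. In terms of the mean number of items itself, the answer is sharp up to constants: flexibility can square it and can do no more, both under FCFS and under the best greedy policy.

Several questions remain open. The first is to remove the factor $\sqrt{\log n}$ from Theorem 4. For this, it would suffice to prove $\mathrm{GR}=O(n+\sqrt n\,\mathrm{OPT})$. It would also be interesting to know whether the bound of Theorem 4 is attained by a greedy policy that is efficiently computable, or by one that does not depend on the arrival distribution.

## A Proof of Lemma 2

We use Lemma 1 with $\alpha$ equal to the unnormalized weights. We write $A=1+4\delta$, $B=1+3\delta$ and $\eta=4\delta$, so that $A-\eta=1$.

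Let $x_v$ be the age of the oldest item of class $v$, with $x_v=0$ if the class is absent. Then $y_u=\max_{v\in\mathcal E(u)}x_v$. We integrate out the younger items. The law of $x$ is supported on the vectors whose support is independent, and it is proportional to a product of one factor per class. This factor is $\alpha_ve^{\alpha_vx_v}dx_v$ if $v$ is present, and $e^{-\alpha_vy_v}$ if $v$ is absent.

We introduce two real variables $\theta$ and $\tau$ that decouple the pairs $(a_i,s_i)$.

- If $b_j$ is present, let $\theta=-x_{b_j}$. The factors of $b_1$ and $b_2$, summed over the two choices of $j$, give $B\,d\theta$. Otherwise, let $\theta$ be $\max_ix_{a_i}$ plus an independent exponential variable of rate $B$. In both cases the $b$-classes contribute $Be^{-B\theta^+}d\theta$. The remaining constraint is $x_{a_i}\le\theta^+$, and $y_{a_i}=\max(x_{s_i},\theta^-)$.
- If $g$ is present, let $\tau=-x_g$. The factors of $g,z_1,z_2$ give $21\delta e^{-\delta\tau}d\tau$. Otherwise, let $\tau$ be $y_g$ plus an independent exponential variable of rate $21\delta$. Then $g$ contributes $21\delta e^{-21\delta\tau}d\tau$, and each $z_j$ contributes $e^{10\delta\tau}$ after integration over $0\le x_{z_j}\le\tau$, including the atom at zero. In both cases these three classes contribute $21\delta e^{-\delta\tau}d\tau$. The remaining constraint is $x_{s_i}\le\tau^+$, and $y_{s_i}=\max(x_{a_i},\tau^-)$.

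Given $(\theta,\tau)$, the $k$ pairs are independent. At most one of $a_i,s_i$ is present, so each pair has total weight
$$f=e^{-(A\theta^-+\eta\tau^-)/k}+\int_0^{\theta^+}\frac Ak\,e^{(Ax-\eta\max(x,\tau^-))/k}dx+\int_0^{\tau^+}\frac\eta k\,e^{(\eta x-A\max(x,\theta^-))/k}dx .$$
Let $\omega=\theta+\tau$. Evaluating the integrals for each choice of signs gives $f=e^{(A\theta+\eta\tau)/k}$ if $\omega\le0$, and $f=Ae^{\theta/k}-\eta e^{-\tau/k}$ if $\omega>0$. That is,
$$f=e^{\theta/k}\psi(\omega),\qquad\psi(\omega)=\begin{cases}e^{\eta\omega/k}&\text{if }\omega\le0,\\ A-\eta e^{-\omega/k}&\text{if }\omega>0.\end{cases}$$
The density of $(\theta,\omega)$ is thus proportional to
$$e^{-B\theta^+-\delta\tau}f^k=e^{-2\delta\theta^+-(1+\delta)\theta^-}\cdot e^{-\delta\omega}\psi(\omega)^k .$$

Hence $\theta$ and $\omega$ are independent, and $\mathbb E|\theta|\le1/\delta\le k$. The logarithmic derivative of the density of $\omega$ equals $3\delta$ for $\omega<0$. For $\omega\ge3k$, it is at most $-\delta+4\delta e^{-\omega/k}\le-\delta/2$. Therefore $\mathbb E|\omega|\le3k+2/\delta\le5k$ and $\mathbb E|\tau|\le6k$.

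We finally bound $\mathbb E[Y]$. We have
$$y_{b_j}\le|\theta|,\qquad y_g,\,y_{z_j}\le|\tau|,\qquad y_{s_i}\le|\theta|+|\tau|,\qquad y_{a_i}\le|\theta|+(x_{s_i}-\theta^-)^+.$$
The event $x_{s_i}>\theta^-$ requires $\omega>0$, and then $f\ge e^{-\theta^-/k}$. So the conditional density of $x_{s_i}$ at $x>\theta^-$ is at most $(\eta/k)e^{-(x-\theta^-)/k}$, which gives $\mathbb E[(x_{s_i}-\theta^-)^+]\le\eta k$. Altogether,
$$\mathbb E[Q]=\mathbb E[Y]\le(A+B+\eta)\,\mathbb E|\theta|+45\delta\,\mathbb E|\tau|+A\eta k\le276\sqrt k+27\le303\sqrt k.\qquad∎$$

## B Proof of Lemma 4

We first show (a). The *gap* of a match is the difference between the arrival slots of its two items. The older item waits at least that long. Hence $\sum_{t\le T}Q(t)$ is at least the sum of the gaps of the matches made up to slot $T$.

Fix an edge $uv$ and a real $x>0$. Among the first $T$ slots, the expected number of pairs of slots at distance at most $x$ that carry the classes $u$ and $v$ is at most $2\alpha_u\alpha_vxT$. Thus the expected sum of the gaps of the matches on this edge is at least
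$$\int_0^\infty\big(\mathbb E[M_{uv}(T)]-2\alpha_u\alpha_vxT\big)^+dx=\frac{\mathbb E[M_{uv}(T)]^2}{4\alpha_u\alpha_vT}.$$
We sum over the edges, divide by $T$ and pass to the limit. Each edge appears twice in $\chi(\mu)$, so $J\ge\chi(\mu)/8$.

We now show (b). Let $U=A\cup B\ne\emptyset$ and $p=\mathbf 1_A-\mathbf 1_B$. Then $\partial(A,B)$ is the sum over the edges $uv$ of $\mu_{uv}|p_u+p_v|$. Let $W$ be the sum of $p$ over the arrivals in slots $t+1,\dots,t+\ell$. Its law does not depend on $t$, and
$$W=p\cdot X(t+\ell)-p\cdot X(t)+\sum_{\text{matches }uv\text{ in these slots}}(p_u+p_v).$$
We take absolute values and expectations, and we average over $0\le t\le T-\ell$. Each match is counted at most $\ell$ times. In the limit,
$$\mathbb E|W|\le2c(U)+\ell\,\partial(A,B).\tag{5}$$

Let $x=\ell\alpha(U)$ and $y=\ell(\ell-1)(\alpha(A)-\alpha(B))^2$. Since $W$ is a sum of i.i.d. variables in $\{-1,0,1\}$, we have $\mathbb E[W^2]=x+y$. For $x\ge4$, we also have
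$$\mathbb E[W^4]\le x+4y+3x^2+6xy+y^2\le4(x+y)^2.$$
Hölder's inequality gives $\mathbb E|W|\ge\mathbb E[W^2]^{3/2}/\mathbb E[W^4]^{1/2}\ge\sqrt x/2$.

Set $K=1+c(U)$ and $\ell=\lceil64K^2/\alpha(U)\rceil$. Then $64K^2\le x\le65K^2$, so $\mathbb E|W|\ge4K$. By (5),
$$\partial(A,B)\ge\frac{2K}{\ell}\ge\frac{2\alpha(U)}{65K}\ge\frac{\alpha(U)}{33K}.\qquad∎$$

## C Proof of Lemma 5

Let $(\mu,c)$ be a profile of the policy. The matrix $P(u,v)=\mu_{uv}/\alpha_u$ is a Markov kernel that is reversible with respect to $\alpha$. We denote by $P^2$ its two-step kernel.

**An auxiliary network.** Choose a partition $\mathcal V=\mathcal V_1\cup\mathcal V_2$ that maximizes $\mu(\mathcal V_1,\mathcal V_2)$. For $v\in\mathcal V_i$, let $\gamma_v=\mu(\{v\},\mathcal V_i)$. For $S\subseteq\mathcal V$, we define
$$\kappa(S)=\sum_u\alpha_uP(u,S)P(u,\mathcal V\setminus S),\qquad C(S)=\kappa(S)+\gamma(S)+\sum_u\gamma_uP(u,S).$$
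Then $C(S)$ is the capacity of the cut around $S$ in an undirected network on $\mathcal V\cup\{0\}$, where $0$ is a new node. In this network, the edge $vw$ has capacity $\alpha_vP^2(v,w)$ and the edge $v0$ has capacity $\gamma_v+\sum_u\gamma_uP(u,v)$.

Let $c'_v=c_v+2\sum_uc_uP(u,v)$, so that $c'(\mathcal V)\le3J$. We claim that, for every set $S$ and every independent set $\mathcal I$,
$$C(S)\le3\alpha(S),\qquad C(\mathcal I)\le3\Delta(\mathcal I),\qquad C(S)\ge\frac{\alpha(S)}{132(1+c'(S))}.\tag{6}$$

The first inequality holds term by term, since $\gamma\le\alpha$.

For the second, (1) gives $\kappa(\mathcal I)\le\Delta(\mathcal I)$. The other two terms of $C(\mathcal I)$ add up to at most $\gamma(U)$, where $U=\mathcal I\cup\mathcal E(\mathcal I)$. Suppose that we move $\mathcal I$ into $\mathcal V_1$ and $\mathcal E(\mathcal I)$ into $\mathcal V_2$. This affects only the edges that meet $U$, and by (1) those that are then uncut have total $\mu$-weight at most $\Delta(\mathcal I)$. By maximality, the uncut edges that meet $U$ in the original partition also have weight at most $\Delta(\mathcal I)$. Hence $\gamma(U)\le2\Delta(\mathcal I)$.

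For the third, we may assume by symmetry that $A=S\cap\mathcal V_1$ satisfies $\alpha(A)\ge\alpha(S)/2$. Let $B=\{u\in\mathcal V_2:P(u,S)>1/2\}$. Then
$$\partial(A,B)\le\gamma(S)+\sum_{u\in\mathcal V_2\setminus B}\alpha_uP(u,S)+\gamma(B)+\sum_{u\in B}\alpha_uP(u,\mathcal V\setminus S).$$
By the definition of $B$, the two sums add up to at most $2\kappa(S)$, and $\gamma(B)\le2\sum_u\gamma_uP(u,S)$. Thus $\partial(A,B)\le2C(S)$. In the same way, $c(A\cup B)\le c'(S)$. Lemma 4(b) now completes the proof of (6).

We set $\beta=1/(132(1+3J))$. Then $C(S)\ge\beta\alpha(S)$ for every $S$. In particular, the network is connected.

**A hierarchy of cuts.** We use Räcke's theorem [16] in the form of a congestion approximator (see [11] for this terminology).

> For every connected undirected capacitated network with $N$ nodes, there is a tree of height $O(\log N)$, whose leaves are the nodes, with the following property. Suppose that a demand vector of sum zero sends, across each cut defined by an edge of the tree, at most the capacity of that cut. Then it can be routed in the network with congestion $O(\log^3N)$.

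We apply it to our network. For each edge of the tree, we keep the set of leaves on the side that does not contain $0$, discarding empty sets and repetitions. We obtain a laminar family $\mathcal L$ of at most $2n$ subsets of $\mathcal V$ that contains $\mathcal V$ and the singletons. Each class belongs to at most $H=O(\log n)$ members. Moreover, for some $1\le\rho=O(\log^3n)$ and every $d\in\mathbb R^{\mathcal V}$,
$$|d(T)|\le C(T)\ \text{ for all }T\in\mathcal L\quad\Longrightarrow\quad|d(U)|\le\rho\,C(U)\ \text{ for all }U\subseteq\mathcal V.\tag{7}$$
Here the node $0$ receives the demand $-d(\mathcal V)$.

Each member $S$ that is not a singleton is partitioned by its children. Let $C^+(S)$ be the sum of $C(S')$ over the children $S'$ of $S$, so that $C^+(S)\ge C(S)$. We define a probability vector $\nu_S$ supported on $S$ by
$$\nu_{\{v\}}=e_v,\qquad\nu_S=\sum_{S'\text{ child of }S}\frac{C(S')}{C^+(S)}\,\nu_{S'}.$$
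By induction, for $S,T\in\mathcal L$,
$$C(S)\nu_S(T)\le C(T)\ \text{ if }T\subseteq S,\qquad C^+(S)\nu_S(T)\le C(T)\ \text{ if }T\subsetneq S.\tag{8}$$
We denote by $S^\uparrow$ the parent of $S$, with the convention $\nu_{\mathcal V^\uparrow}=0$.

**The modes.** There is one *local* mode for each class $v$ and one *global* mode for each $S\in\mathcal L$.

| Mode | $\varphi_j(u)$ | $d_j$ | $\eta_j$ | $\varepsilon_j$ |
|---|---|---|---|---|
| $v$ | $\mathbf 1_{\{u=v\}}$ | $e_v-P^2(v,\cdot)$ | $\alpha_v/24$ | $\beta\alpha_v/24$ |
| $S$ | $P^2(u,S)$ | $\nu_S-\nu_{S^\uparrow}$ | $C(S)/(24H\rho)$ | $\beta\alpha(S)/(48\rho n)$ |

The sum $\sum_{S\ni w}d_S$ telescopes to $e_w$. Hence $\sum_S\varphi_S(v)d_S=P^2(v,\cdot)$, which gives property (i).

**Property (ii).** Fix $U\subseteq\mathcal V$. For the local modes,
$$\sum_v\alpha_v|d_v(U)|=2\kappa(U)\le2C(U),\qquad\sum_v\beta\alpha_v|d_v|(U)\le2\beta\alpha(U)\le2C(U).\tag{9}$$

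For the global modes, first let $T\in\mathcal L$. If $S\subsetneq T$, then $d_S(T)=0$. For the other sets $S$, we bound $|d_S(T)|$ by $\nu_S(T)+\nu_{S^\uparrow}(T)$, and we group the second terms by parent. By (8),
$$\sum_SC(S)|d_S(T)|\le\sum_{S\supseteq T}C(S)\nu_S(T)+\sum_{R\supsetneq T}C^+(R)\nu_R(T)\le2H\,C(T).$$
We apply (7) to $\frac1{2H}\sum_S\operatorname{sign}(d_S(U))\,C(S)\,d_S$ and obtain
$$\sum_SC(S)|d_S(U)|\le2H\rho\,C(U).\tag{10}$$

Next, $\beta\alpha(S)\nu_S(T)\le C(T)$ for all $S,T\in\mathcal L$. If $T\subseteq S$, this follows from (8) and $\beta\alpha(S)\le C(S)$. If $T\supseteq S$, it follows from $\beta\alpha(T)\le C(T)$. If the sets are disjoint, the left-hand side is zero. By (7), $\beta\alpha(S)\nu_S(U)\le\rho C(U)$. Using this for $S$ and for its parent gives
$$\beta\alpha(S)\,|d_S|(U)\le2\rho\,C(U).\tag{11}$$

By (9), (10) and (11), each of the four parts of $L(U)$ is at most $C(U)/12$. Thus $L(U)\le C(U)/3$, and property (ii) follows from (6).

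**Property (iii).** For a global mode, $0<\sigma_S^2\le\sum_v\alpha_vP^2(v,S)=\alpha(S)$. The Cauchy–Schwarz inequality and then Jensen's inequality give
$$\sum_{S\in\mathcal L}\frac{\sigma_S^2}{\alpha(S)}\le\sum_{S\in\mathcal L}\sum_{w\in S}\sum_v\frac{\alpha_vP^2(v,w)^2}{\alpha_w}\le H\sum_{u,w}\frac{\alpha_uP(u,w)^2}{\alpha_w}=H\chi(\mu).$$
Let $x_S=\sigma_S^2/C(S)$. By (6) and Lemma 4(a),
$$\sum_Sx_S\le132\sum_S\Big(\frac{\sigma_S^2}{\alpha(S)}+c'(S)\Big)=O(HJ).\tag{12}$$

A local mode has $\sigma_j^2/\eta_j=24$ and $\eta_j/\varepsilon_j=1/\beta$. A global mode has $\sigma_j^2/\eta_j=24H\rho\,x_S$ and
$$\frac{\eta_j}{\varepsilon_j}\le\frac{2nC(S)}{\beta\alpha(S)}\le\min\Big\{\frac{6n}\beta,\ \frac{2n}{\beta x_S}\Big\}.$$
The sum in (iii) is therefore
$$O\Big(n\log\frac n\beta+H\rho\sum_Sx_S\log\Big(2+\frac{2n}{\beta x_S}\Big)\Big).$$
From $\log(1+z)\le z$, we obtain
$$n\log\frac n\beta\le2n\log n+\frac1\beta,\qquad x\log\Big(2+\frac{2n}{\beta x}\Big)\le x\log(2n^2)+\frac1{n\beta}.$$
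Since $J\ge1/2$, we have $1/\beta=O(J)$. By (12), the sum is $O(n\log n+H^2\rho J\log n)=O(n\log n+J\log^6n)$. ∎

## D Proof of Lemma 6

Let $\lambda=1/(6(1+\sigma^2/\eta))$, $\theta=\lambda\eta\le1/6$ and $F(t)=\cosh(\lambda h(t))$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\pm\lambda\zeta(t+1)}$ is at most $1+3\lambda^2\sigma^2\le1+\theta/2$. Hence
$$\mathbb E[F(t+1)\mid\text{past}]\le(1+\theta/2)\cosh\big((\lambda|h(t)|-\theta)^+\big).$$

If $\lambda|h(t)|\ge2$, we use that $\log\cosh$ has slope at least $0.9$ on $[11/6,\infty)$. The right-hand side is then at most $e^{-0.4\theta}F(t)\le(1-\theta/4)F(t)$. Otherwise $F(t)\le4$, and the right-hand side is at most $(1+\theta/2)F(t)$. In both cases,
$$\mathbb E[F(t+1)\mid\text{past}]\le(1-\theta/4)F(t)+3\theta .$$
It follows that $\mathbb E[F(t)]\le12$ for all $t$.

Consider a block of at most $b=\lceil1/\theta\rceil$ consecutive times that ends at $t_1$. On this block, $F(t)+3\theta(t_1-t)$ is a non-negative supermartingale whose initial mean is at most $15$. By the maximal inequality, $|h|$ reaches a level $x\ge0$ in the block with probability at most $30e^{-\lambda x}$.

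By (4), $m(t)=\max_{s\le t}\big(|h(s)|-\varepsilon(t-s)\big)$. We split the times $s\le t$ into blocks of length $b$, going backwards from $t$. Since $\lambda\varepsilon b\ge\varepsilon/\eta$,
$$\mathbb P(m(t)\ge x)\le\sum_{i\ge0}30e^{-\lambda(x+i\varepsilon b)}\le30\Big(1+\frac\eta\varepsilon\Big)e^{-\lambda x}.$$
Integrating the minimum of this bound and $1$ gives
$$\mathbb E[m(t)]\le\frac1\lambda\Big(1+\log\big(30(1+\eta/\varepsilon)\big)\Big),$$
which is the desired result. ∎
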